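\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,fullpage}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\normal}{\mathcal N}
\newcommand{\origin}{\theta_\circ}
\newcommand{\bi}{\bar J}
\newcommand{\T}{\top}
\renewcommand{\epsilon}{\varepsilon}
\def\subsubsect#1{\vspace{1ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Lower Bounds for Continuous Bayes with Non-i.i.d.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattimore and Hutter showed that a Bayesian mixture over a regular $d$-dimensional class of dependent, non-stationary sources with bounded mean Fisher information has redundancy at most $\frac d2\ln n+O(1)$. This paper determines how much smaller the redundancy can be. Suppose in addition that the variance of each local log-likelihood ratio is at most $\kappa$ times its squared mean, plus a constant. Then every code has redundancy at least $\frac{d-o(1)}{2+(d+2)\kappa}\ln n$ at almost every parameter. The coefficient is optimal when it is a multiple of $1/2$, and within $0.051$ of optimal otherwise. We also treat individual parameters, assuming a bounded prior on a ball and uniform versions of the mean and variance conditions of Lattimore and Hutter. For $d\le3$ their bound is then too large by exactly $d/2+o(1)$. For $d\ge4$ the redundancy can fall to $(1+2/d+o(1))\ln n$, and no lower.
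\end{abstract}

\section{Introduction}

This paper studies converses to the bound of Lattimore and Hutter \cite{LH14} on the relative entropy between a source $P_\theta$ and a Bayesian mixture $M$ over a class $\{P_\theta:\theta\in\Theta\subseteq\R^d\}$. That relative entropy is the expected cost of compressing or predicting with $M$ when the data come from $P_\theta$. Extending work of Clarke and Barron \cite{CB90} to sources that need be neither independent nor stationary, they proved that
\begin{equation}\label{eq:LH}
D(P^n_\theta\Vert M^n)\le B_n(\theta)+o(1),\qquad
B_n(\theta):=\ln\frac1{w(\theta)}+\frac d2\ln\frac n{2\pi}+\frac12\ln\det\bi_n(\theta),
\end{equation}
where $w$ is the prior and $\bi_n$ is the mean Fisher information. Their hypotheses concern the mean of the log-likelihood ratio. For a second theorem they add a condition on its variance. They give no lower bound.

Known lower bounds start from other information. Rissanen's bound of $\frac d2\ln n$ at almost every parameter \cite{Ris84,Ris86} assumes an estimator that converges at the usual rate. Sharper and more general results are available for i.i.d.\ sources \cite{CB90,BH98}, Markov chains \cite{Att99}, non-stationary time series \cite{PP03} and minimax regret \cite{TB24}, under assumptions on the sampling model or on the behaviour of the likelihood. The general bounds of \cite{MF95,HO97} require control of a channel capacity or of Hellinger affinities. None of these inputs is supplied by the hypotheses of \cite{LH14}. Indeed, we show that under the hypotheses of \eqref{eq:LH} the redundancy can be bounded at every parameter even though $\bi_n$ is the identity.

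The variance of the log-likelihood ratio turns out to be enough. Let $\kappa$ bound the ratio of this variance to the squared mean. Our main result is that, under the hypotheses of \eqref{eq:LH} and with $\bi_n$ bounded, every measure $Q$ satisfies
\[
D(P^n_\theta\Vert Q^n)\ge\frac{d-o(1)}{2+(d+2)\kappa}\,\ln n\qquad\text{for almost every }\theta .
\]
The variance condition of \cite{LH14} gives $\kappa=0$, and hence Rissanen's rate. Linear regression with a random design of rank $r$ attains the bound, with coefficient $r/2$, for each $r=1,\dots,d$. We then ask whether ``almost every'' can be removed when the conditions of \cite{LH14} hold uniformly. It can if $d\le3$, and we obtain the exact constant term. For $d\ge4$ it cannot, and the least possible coefficient is $1+2/d$.

The obstacle to the main result is that a consistent estimator need not exist when $\kappa>0$. So we do not estimate the parameter. We perturb it with Gaussian noise and use the likelihood to estimate the \emph{variance of the noise}. An inequality for the heat flow shows that this can be done accurately only if the posterior has low entropy.

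Sections \ref{sec:not} and \ref{sec:thm} contain the notation and the statements. The regression examples are in Section \ref{sec:apps}, and the lower bounds are proved in Sections \ref{sec:proof} and \ref{sec:point}. Section \ref{sec:exc} constructs an exceptional parameter, and Section \ref{sec:conc} lists what remains open.

\section{Notation}\label{sec:not}

We write $|x|$ for the Euclidean norm, $|x|_A^2=x^\T Ax$, $\Vert A\Vert$ for the spectral norm and $\preceq$ for the positive semidefinite order. Lebesgue measure is $\vol$, differential entropy is $h$, and $x_\pm=\max\{\pm x,0\}$. In estimates, $C$ is a finite constant whose value may change.

\subsubsect{Sources and mixtures}
The set $\Theta\subseteq\R^d$ is open and each $P_\theta$ is a probability measure on $\Omega^\infty$. The law $P^n_\theta$ of the first $n$ symbols has a density $p^n_\theta$ with respect to a $\sigma$-finite measure, jointly measurable in the parameter and the data. The mixture $M^n$ has density $m^n=\int w(\theta)p^n_\theta\,d\theta$, and $D_n(\theta):=D(P^n_\theta\Vert M^n)$.

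\subsubsect{Log-likelihood ratios}
Define
\[
\Lambda_n(\theta,\eta):=\ln\frac{p^n_\theta}{p^n_\eta},\qquad
K_n(\theta,\eta):=\E_\theta\Lambda_n(\theta,\eta),\qquad
V_n(\theta,\eta):=\Var_\theta\Lambda_n(\theta,\eta).
\]
Derivatives of $K_n$ and $V_n$ are always taken in $\eta$. We let $\bi_n(\theta)$ be the Hessian of $K_n(\theta,\cdot)/n$ at $\theta$. This is the mean Fisher information when derivatives and expectations commute, as is assumed in \cite{LH14}. The \emph{relative variance} $\kappa(\theta)\in[0,\infty]$ is the infimum of those $k\ge0$ for which there are a constant $C$ and a neighbourhood of $\theta$ such that
\[
V_n(\theta,\eta)\le k\,K_n(\theta,\eta)^2+C\qquad\text{for all $\eta$ in the neighbourhood and all large $n$.}
\]

\section{Main Theorems}\label{sec:thm}

The conditions of \cite{LH14} at a point $\theta$ are as follows. The first five are the hypotheses of \eqref{eq:LH}.
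\begin{enumerate}[(a)]
\item $w$ is continuous and positive at $\theta$.
\item The functions $K_n(\theta,\cdot)/n$ are twice differentiable on a common neighbourhood of $\theta$.
\item Their Hessians are equicontinuous at $\theta$.
\item Their gradients vanish at $\theta$.
\item $\limsup_n\Vert\bi_n(\theta)^{-1}\Vert<\infty$.
\item The functions $V_n(\theta,\cdot)/n$ also satisfy (b) and (c), and their Hessians at $\theta$ are $2\bi_n(\theta)+o(1)$.
\end{enumerate}
The last clause of (f) is not listed in \cite{LH14}. It is used there, with no error term, as a consequence of exchanging derivatives and expectations. Call $\theta$ \emph{regular} if (b--e) hold and $\sup_n\Vert\bi_n(\theta)\Vert<\infty$.

\begin{theorem}\label{thm:main}
Let $Q$ be any probability measure on $\Omega^\infty$. For Lebesgue-almost every regular $\theta$,
\[
\liminf_{n\to\infty}\frac{D(P^n_\theta\Vert Q^n)}{\ln n}\ge\frac d{2+(d+2)\kappa(\theta)} .
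\]
\end{theorem}

No uniformity in $\theta$ is assumed. If (f) holds at a regular point, then Taylor's theorem gives $V_n\le CK_n$ nearby for large $n$, so $\kappa(\theta)=0$. Together with \eqref{eq:LH}, this shows that $D_n(\theta)/\ln n\to d/2$ at almost every regular point satisfying (a) and (f).

To see where the coefficient comes from, suppose the data determine $r$ coordinates of $\theta$ and say nothing about the others. The redundancy is then $\frac r2\ln n$. At a Gaussian perturbation of $\theta$, the log-likelihood ratio is roughly a multiple of a $\chi^2_r$ variable, whose variance is $2/r$ times its squared mean. The definition of $\kappa$ limits this ratio to $(1+\kappa)(d+2)/d-1$. Equating the two gives $r/2=d/(2+(d+2)\kappa)$. The theorem says that no other shape of posterior does better.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $0\le\kappa<\infty$ and $\lambda=d/(2+(d+2)\kappa)$. There is a class of stationary sources with $\Theta=\R^d$ and a standard normal prior such that, at every $\theta$, conditions (a--e) hold, $\bi_n(\theta)=I$, $\kappa(\theta)=\kappa$ and
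\[
D_n(\theta)\le\lambda'\ln n+O(1).
\]
Here $\lambda'=\lambda$ if $2\lambda$ is an integer, and $\lambda'\le\lambda+0.051$ in all cases. There is also a class of non-stationary sources satisfying (a--e) everywhere, with $\bi_n=I$, for which $\sup_nD_n(\theta)<\infty$ at every $\theta$.
\end{theorem}

To study one given parameter $\origin$ we use uniform versions of (c), (e) and (f).
\begin{enumerate}[(a)]
\setcounter{enumi}{6}
\item The Hessians of $K_n(\theta,\eta)/n$ and $V_n(\theta,\eta)/n$ exist on a common neighbourhood of $(\origin,\origin)$, and are equicontinuous at that point as functions of the pair $(\theta,\eta)$.
\item There is a $c\ge1$ such that for all large $n$ and all $\theta,\eta\in\Theta$,
\[
c^{-1}n|\theta-\eta|^2\le K_n(\theta,\eta)\le cn|\theta-\eta|^2,\qquad V_n(\theta,\eta)\le cn|\theta-\eta|^2 .
\]
\end{enumerate}

\begin{theorem}\label{thm:point}
Let $\Theta$ be an open ball, let $w$ be bounded, and assume (a--h) at $\origin$. There are statistics $T_n$, converging in law to $\normal(0,I)$ under $P_{\origin}$, for which
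$\Delta_n:=\ln(p^n_{\origin}/m^n)-B_n(\origin)+\frac12|T_n|^2$ and $D_n(\origin)$ satisfy the following.
\begin{enumerate}[(i)]
\item For every $d$, $\E_{\origin}(\Delta_n)_+\to0$ and $D_n(\origin)\le B_n(\origin)-\frac d2+o(1)$.
\item If $d\le3$, then $\E_{\origin}|\Delta_n|\to0$ and $D_n(\origin)=B_n(\origin)-\frac d2+o(1)$.
\item If $d\ge4$, then $D_n(\origin)\ge\left(1+\frac2d\right)\ln n-O(1)$.
\end{enumerate}
\end{theorem}

Part (ii) is the exact formula of Clarke and Barron, obtained here from two moments with no independence, mixing or Lindeberg condition. Under these stronger hypotheses, part (i) also replaces the constant $\ln2+\sqrt{2d}$ in \cite[Theorem 2]{LH14} by zero. The coefficient in (iii) decreases with the dimension, and it cannot be improved.

\begin{theorem}\label{thm:exc}
For each $d\ge4$ there is a class of sources indexed by the open unit ball, with uniform prior, such that (a--h) hold at every parameter, $\bi_n\to I$, and
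\[
D_n(0)\le\left(1+\frac2d\right)\ln(n\ln n)+O(1).
\]
\end{theorem}

\section{Applications}\label{sec:apps}

We prove Theorem \ref{thm:sharp} using linear regression, one of the applications in \cite{LH14}, but with a random design.

\subsubsect{Linear regression}
Let $\omega_t=(x_t,y_t)$ with $y_t=\theta^\T x_t+\epsilon_t$. The law of the design $(x_t)$ in $\R^d$ does not depend on $\theta$, and the $\epsilon_t$ are standard normal, independent of each other and of the design. Put $G_n=\sum_{t\le n}x_tx_t^\T$ and $s_n=|\theta-\eta|^2_{G_n}$. Given the design, $\Lambda_n(\theta,\eta)$ has law $\normal(s_n/2,s_n)$. Therefore
\begin{equation}\label{eq:reg}
K_n=\tfrac12\E s_n,\qquad V_n=\E s_n+\tfrac14\Var s_n .
\end{equation}
If $\E x_tx_t^\T=I$ for all $t$, then $K_n=\frac n2|\theta-\eta|^2$, so (b--e) hold everywhere and $\bi_n=I$. For the standard normal prior, the formula for the relative entropy between Gaussians gives
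\begin{equation}\label{eq:regD}
D_n(\theta)=\tfrac12\E\left[\ln\det(I+G_n)+|\theta|^2_{H_n}-\operatorname{tr}H_n\right]\le\tfrac12\E\ln\det(I+G_n)+\tfrac12|\theta|^2,
\end{equation}
where $H_n=G_n(I+G_n)^{-1}$.

\subsubsect{Designs of low rank}
Put $\varrho=d/((d+2)(1+\kappa))$, so that $\lambda=\varrho/(1-\varrho)$. Let $R\in\{0,\dots,d\}$ be supported on at most two consecutive integers and satisfy $\E[R/(R+2)]=\varrho$. Let $\Pi$ be a uniformly random orthogonal projection of rank $R$. Given $\Pi$, let the $x_t$ be i.i.d.\ $\normal(0,\sigma^2\Pi)$ with $\sigma^2=d/(\varrho(R+2))$. The source is exchangeable and hence stationary.

For a unit vector $v$ we have $\E[|\Pi v|^2\mid R]=R/d$ and $\E[|\Pi v|^4\mid R]=R(R+2)/(d(d+2))$. The first identity gives $\E x_tx_t^\T=I$. Given $\Pi$, the variable $s_n$ is $\sigma^2|\Pi(\theta-\eta)|^2$ times a $\chi_n^2$ variable, so the second gives $\E s_n^2=n(n+2)(1+\kappa)|\theta-\eta|^4$. By \eqref{eq:reg},
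\[
V_n=2K_n+\left(\kappa+\frac{2(1+\kappa)}n\right)K_n^2 ,
\]
and thus $\kappa(\theta)=\kappa$. Concavity gives $\E[\ln\det(I+G_n)\mid\Pi]\le R\ln(1+n\sigma^2)$, so by \eqref{eq:regD} we may take $\lambda'=\E R/2$.

If $2\lambda$ is an integer, then $R=2\lambda$ is constant and $\lambda'=\lambda$. In general, $2\lambda'+2$ and $2\lambda+2$ are the arithmetic and harmonic means of $R+2$. This variable lies in an interval $[a,a+1]$ with $a\ge2$, so Lemma \ref{lem:means} in the Appendix gives $\lambda'-\lambda\le\frac12(\sqrt3-\sqrt2)^2<0.051$.

\subsubsect{Sparse designs}
Let the $x_t$ be independent, with $x_t\sim\normal(0,2^tI)$ with probability $2^{-t}$ and $x_t=0$ otherwise. Again $\E x_tx_t^\T=I$, but now
\[
\E\ln\det(I+G_n)\le\sum_{t\le n}\E\ln(1+|x_t|^2)\le\sum_{t=1}^\infty2^{-t}\ln(1+d2^t)<\infty .
\]
By \eqref{eq:regD} the redundancy is bounded. This completes the proof of Theorem \ref{thm:sharp}. \hfill\qedsymbol

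\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $U$ be a bounded random vector in $\R^d$ and $X$ any random element. Let $Z\sim\normal(0,I)$ be independent of $(U,X)$ and put $Y_t=U+\sqrt tZ$. Write $q_t(\cdot|x)$ for the density of $Y_t$ given $X=x$, and $S_t=(\partial_t\ln q_t)(Y_t|X)$ for the score of the noise variance.

\begin{lemma}\label{lem:key}
For $0<a<b$,
\[
\int_a^bt\,\E S_t^2\,dt\le h(Y_b|X)-h(Y_a|X)+\frac d4 .
\]
\end{lemma}

The ingredients of the proof are classical. They are de Bruijn's identity \cite{Sta59}, the formula for the second derivative of entropy along the heat flow \cite{Vil00}, and the Euclidean case of Hamilton's matrix Harnack inequality \cite{Ham93}. We derive all three. Gaussian perturbations are used to measure the dimension of a distribution in \cite{WV11}.

\begin{proof}
By conditioning we may assume that $X$ is constant. Write $q=q_t$, $\varphi=\ln q$ and $H(t)=h(Y_t)$. Since $U$ is bounded, $q$ has Gaussian tails, and $\varphi$ and its derivatives grow at most polynomially, locally uniformly in $t$. This justifies every differentiation and integration by parts below. Direct computation gives
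\[
\partial_tq=\tfrac12\Delta q,\qquad\frac{\nabla^2q}q=\nabla^2\varphi+\nabla\varphi\nabla\varphi^\T,\qquad
\nabla^2\varphi(y)=-\frac It+\frac{\operatorname{Cov}(U|Y_t=y)}{t^2}\succeq-\frac It .
\]
Define $\mathsf A=\int q\operatorname{tr}[(\nabla^2\varphi)^2]$ and $\mathsf B=\int q\,\nabla\varphi^\T(\nabla^2\varphi)\nabla\varphi$. Integrating by parts,
\[
\int\Delta q\,\Delta\varphi=\int\operatorname{tr}[\nabla^2q\,\nabla^2\varphi]=\mathsf A+\mathsf B,\qquad
\int\Delta q\,|\nabla\varphi|^2=-2\mathsf B .
\]
Hence $4\E S_t^2=\int\Delta q\,(\Delta\varphi+|\nabla\varphi|^2)=\mathsf A-\mathsf B$. Also
\[
H'=\tfrac12\int q|\nabla\varphi|^2=-\tfrac12\int q\Delta\varphi\in\left[0,\frac d{2t}\right],\qquad
H''=-\tfrac14\int\Delta q\,\Delta\varphi-\E S_t^2=-\tfrac12\mathsf A .
\]
The lower bound on $\nabla^2\varphi$ gives $-\mathsf B\le2H'/t$, so $t\,\E S_t^2\le\frac12(H'-tH'')=H'-\frac12(tH')'$. Integrate, and use $0\le tH'\le d/2$.
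\end{proof}

The Cram\'er--Rao inequality now turns any estimator of $t$ into a bound on entropy.

\begin{lemma}\label{lem:CR}
Let $0<\alpha<\beta$. Suppose a measurable function $G$ satisfies $\E G(X,Y_t)\ge\alpha t$ and $\E G(X,Y_t)^2\le\beta^2t^2$ for all $t\in[a,b]$. Then
\[
h(Y_b|X)-h(Y_a|X)\ge\frac{\alpha^2\ln(b/a)-2\alpha\beta}{\beta^2-\alpha^2}-\frac d4 .
\]
\end{lemma}

\begin{proof}
Let $g(t)=\E G(X,Y_t)\in[\alpha t,\beta t]$ and $L=\ln(b/a)$. By Lemma \ref{lem:key} and Cauchy--Schwarz, $\E|G(X,Y_t)S_t|$ is integrable over $[a,b]$. By Fubini's theorem, $g$ is absolutely continuous with $g'(t)=\E[G(X,Y_t)S_t]$ almost everywhere. As $\E S_t=0$, we get $g'(t)^2\le(\beta^2-\alpha^2)t^2\E S_t^2$. Moreover
\[
\int_a^b\frac{g'(t)}t\,dt=\frac{g(b)}b-\frac{g(a)}a+\int_a^b\frac{g(t)}{t^2}\,dt\ge\alpha L-\beta .
\]
Applying Cauchy--Schwarz again,
\[
\alpha^2L^2-2\alpha\beta L\le(\alpha L-\beta)_+^2\le L\int_a^b\frac{g'(t)^2}t\,dt\le L(\beta^2-\alpha^2)\int_a^bt\,\E S_t^2\,dt .
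\]
Divide by $L(\beta^2-\alpha^2)$ and apply Lemma \ref{lem:key}.
\end{proof}

For $k\ge0$ and $0<\epsilon<1/4$ define
\[
\alpha=(1-2\epsilon)\frac d2,\qquad\beta^2=(1+2\epsilon)^2(1+k)\frac{d(d+2)}4,\qquad\lambda(k,\epsilon)=\frac{\alpha^2}{\beta^2-\alpha^2}.
\]
As $\epsilon\to0$ we have $\lambda(k,\epsilon)\to d/(2+(d+2)k)$. The next lemma concerns a single family of densities $\{p_u:|u|<2N\}$, with $\Lambda$, $K$ and $V$ defined as in Section \ref{sec:not}.

\begin{lemma}\label{lem:vol}
Fix $k$ and $\epsilon$ as above and $c,C_0>0$. Let $Q$ be a probability measure and $E\subseteq\{|u|<N\}$ a Borel set. Suppose each $u\in E$ satisfies $D(P_u\Vert Q)\le2c\ln N+C_0$ and, for almost every $v$ with $|v|<2N$,
\[
\left|K(u,v)-\tfrac12|u-v|^2\right|\le\tfrac\epsilon2|u-v|^2,\qquad V(u,v)\le kK(u,v)^2+C_0 .
\]
Then $\vol E\le N^{d-2(\lambda(k,\epsilon)-c)+o(1)}$ as $N\to\infty$, where the $o(1)$ depends only on $d,k,\epsilon,c,C_0$.
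\end{lemma}

\begin{proof}
Assume $\vol E>0$. Let $U$ be uniform on $E$, let $X\sim P_U$ have marginal density $m$, and put $\iota=\ln(p_U(X)/m(X))$. The mutual information $\mathcal I=\E\iota$ is at most the average of $D(P_u\Vert Q)$ over $E$, so $\mathcal I\le2c\ln N+C_0$. Markov's inequality gives $\Pr(\iota<-z)\le e^{-z}$. Hence $\E\iota_-^2\le2$ and $\E\iota_+\le\mathcal I+1$. Define
\[
G(x,y)=\left(\ln\frac{m(x)}{p_y(x)}\right)_+\quad\text{if }|y|<2N,
\]
and $G=0$ otherwise. Let $W_t=\ln(p_U(X)/p_{Y_t}(X))$ if $|Y_t|<2N$, and $W_t=0$ otherwise. Then
\[
W_t-\iota_+\le G(X,Y_t)\le|W_t|+\iota_- .
\]
Given $(U,Z)$ with $|Y_t|<2N$, the variable $W_t$ has mean $K(U,Y_t)$ and variance $V(U,Y_t)$.

Take $a=(\ln N)^2$, $b=N^2/\ln N$ and $t\in[a,b]$. Then $|Z|^2<\ln N$ implies $|Y_t|<2N$. Since $\E|Z|^2=d$ and $\E|Z|^4=d(d+2)$, for all large $N$ we obtain
\begin{align*}
\E G(X,Y_t)&\ge(1-\epsilon)\frac t2\,\E\left[|Z|^2;\,|Z|^2<\ln N\right]-\mathcal I-1\ge\alpha t,\\
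\left(\E G(X,Y_t)^2\right)^{1/2}&\le\left((1+k)(1+\epsilon)^2\frac{d(d+2)}4t^2+C_0\right)^{1/2}+\sqrt2\le\beta t .
\end{align*}
Therefore
\[
\ln\vol E-\mathcal I=h(U|X)\stackrel{(a)}\le h(Y_a|X)\stackrel{(b)}\le h(Y_b|X)-\lambda(k,\epsilon)\ln\frac ba+C
\stackrel{(c)}\le d\ln N-\lambda(k,\epsilon)\ln\frac ba+C .
\]
Step (a) holds because independent noise does not decrease entropy, and (b) is Lemma \ref{lem:CR}. Step (c) is the Gaussian bound on entropy, with $\E|Y_b|^2\le N^2+db$. Finally, $\ln(b/a)=(2-o(1))\ln N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix positive rationals $k,\epsilon,c,C_0,r$ with $\epsilon<1/4$, $C_0\ge1$ and $c<\lambda(k,\epsilon)$, and a rational point $z$. By compactness there is a finite set $\mathcal A$ of positive definite matrices, depending only on $(\epsilon,C_0)$, with the following property. Whenever $C_0^{-1}I\preceq J\preceq C_0I$, some $A\in\mathcal A$ satisfies $(1-\frac\epsilon2)A\preceq J\preceq(1+\frac\epsilon2)A$. We consider only choices for which all the ellipsoids $\{\eta:|\eta-z|_A<2r\}$, $A\in\mathcal A$, lie in $\Theta$.

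Let $E_{n,A}$ be the set of $\theta$ such that $|\theta-z|_A<r$, $D(P^n_\theta\Vert Q^n)\le c\ln n$ and, for almost every $\eta$ with $|\eta-z|_A<2r$,
\begin{equation}\label{eq:good}
\left|K_n(\theta,\eta)-\tfrac n2|\theta-\eta|_A^2\right|\le\tfrac{\epsilon n}2|\theta-\eta|_A^2,\qquad
V_n(\theta,\eta)\le kK_n(\theta,\eta)^2+C_0 .
\end{equation}
This set is Borel by Fubini's theorem. Apply Lemma \ref{lem:vol} in the coordinates $u=(nA)^{1/2}(\theta-z)$, with $N=r\sqrt n$ and with $C_0+2c|\ln r|$ in place of $C_0$. It gives $\vol E_{n,A}\le n^{c-\lambda(k,\epsilon)+o(1)}$. By the Borel--Cantelli lemma, almost every $\theta$ belongs to $\bigcup_AE_{2^j,A}$ for only finitely many $j$. Discard the exceptional null sets for all of the countably many choices made above.

Suppose the theorem fails at a remaining regular point $\theta$. Choose $k>\kappa(\theta)$, $\epsilon$ and $c$ so that the lower limit in the theorem is less than $c$ and $c<\lambda(k,\epsilon)$. Since $D(P^n_\theta\Vert Q^n)$ is non-decreasing in $n$, it is at most $c\ln n$ for infinitely many $n$ of the form $2^j$. Choose $C_0$ so that, for large $n$, we have $C_0^{-1}I\preceq\bi_n(\theta)\preceq C_0I$ and the variance bound in \eqref{eq:good} holds near $\theta$. By (b--d) and Taylor's theorem,
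\[
\sup_n\left|\tfrac1nK_n(\theta,\eta)-\tfrac12|\theta-\eta|^2_{\bi_n(\theta)}\right|=o(|\theta-\eta|^2)\qquad(\eta\to\theta).
\]
So there is a fixed neighbourhood of $\theta$ on which, for each large $n$, \eqref{eq:good} holds for some $A\in\mathcal A$. Choose $r$ small and then $z$ close to $\theta$, so that $|\theta-z|_A<r$ for all $A\in\mathcal A$ and all the ellipsoids lie in this neighbourhood. Then $\theta\in\bigcup_AE_{2^j,A}$ for infinitely many $j$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:point}}\label{sec:point}

We use local coordinates $\theta=\origin+(n\bi_n(\origin))^{-1/2}u$, take $n$ large, and often drop it from the notation. By (h) the eigenvalues of $\bi_n(\origin)$ are bounded away from $0$ and $\infty$. So $u$ ranges over an ellipsoid $\mathcal U$ of bounded eccentricity and diameter $O(\sqrt n)$. After enlarging $c$,
\begin{equation}\label{eq:global}
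c^{-1}|u-v|^2\le K(u,v)\le c|u-v|^2,\qquad V(u,v)\le c|u-v|^2\qquad(u,v\in\mathcal U).
\end{equation}
In particular the $P_u$ are mutually absolutely continuous. Both $K(u,\cdot)$ and $V(u,\cdot)$ attain their minimum value $0$ at $u$. Hence (f), (g) and Taylor's theorem give
\begin{equation}\label{eq:local}
K(u,v)\to\tfrac12|u-v|^2,\qquad V(u,v)\to|u-v|^2,
\end{equation}
uniformly on bounded sets. Choose $r_n\to\infty$ so slowly that the errors in \eqref{eq:local} tend to zero uniformly over $|u|,|v|\le r_n$. With $e_1,\dots,e_d$ the standard basis, let $T=T_n$ have coordinates
\[
T^i=\frac1{2r_n}\ln\frac{p_{r_ne_i}}{p_{-r_ne_i}}=\frac{\Lambda(u,-r_ne_i)-\Lambda(u,r_ne_i)}{2r_n}.
\]
By \eqref{eq:local} and the triangle inequality for standard deviations, for each fixed $u$,
\begin{equation}\label{eq:T}
\E_uT^i\to u_i,\qquad\limsup_n\Var_uT^i\le1 .
\end{equation}

Thus $T$ attains the Cram\'er--Rao bound asymptotically. Exact attainment is known to force an exponential family \cite{Wij73}, and the next lemma is an asymptotic form of that principle. Building a centring statistic from differences of log-likelihoods is an idea of Le Cam \cite{LY00}. Write $L(u)=p_u/p_0$ and $L^*(u)=\exp(u^\T T-|u|^2/2)$.

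\begin{lemma}\label{lem:LAN}
For all fixed $u$ and $\ell$, $\E_0[|L(u)-L^*(u)|;\,|T|\le\ell]\to0$. Under $P_0$ the statistic $T$ converges in law to $\normal(0,I)$, and $|T|^2$ is uniformly integrable.
\end{lemma}

\begin{proof}
Fix $u$ and $v=u+\delta e_i$ with $|\delta|\le1$. Put
\[
\bar p=\frac{p_u+p_v}2,\qquad s=\frac{p_v-p_u}{\bar p}=2\tanh\frac{\Lambda(v,u)}2,\qquad\tau=\delta\left(T^i-u_i-\frac\delta2\right).
\]
Since $|s|\le|\Lambda(v,u)|$, equations \eqref{eq:local} and \eqref{eq:T} show that $\int\bar ps^2$ and $\int\bar p\tau^2$ are each at most $\delta^2+\delta^4/4+o(1)$. Also $\int\bar ps\tau=\E_v\tau-\E_u\tau\to\delta^2$. Hence $\int\bar p(s-\tau)^2\le\delta^4/2+o(1)$, and
\[
\int\left|(1-\tau/2)p_v-(1+\tau/2)p_u\right|=\int\bar p\,|s-\tau|\le\delta^2+o(1).
\]
On $\{|T|\le\ell\}$ we have $|\tau|\le C|\delta|$, so replacing $1\pm\tau/2$ by $e^{\pm\tau/2}$ costs at most $C\delta^2$. Since $L^*(v)=e^\tau L^*(u)$, this gives
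\[
\limsup_n\int_{|T|\le\ell}\left|\frac{p_v}{L^*(v)}-\frac{p_u}{L^*(u)}\right|\le C\delta^2,
\]
where $C$ depends only on $\ell$ and a bound for $|u|$. Join $0$ to a given $u$ by $dj$ coordinate steps of length at most $|u|/j$. Summing the bounds and letting $j\to\infty$ proves the first claim.

By \eqref{eq:T} the laws of $T$ under $P_0$ are tight. Let $\pi$ be a limit along a subsequence. For all but countably many $\ell$, the first claim and \eqref{eq:T} give, along that subsequence,
\[
\int_{|x|\le\ell}e^{u^\T x-|u|^2/2}\,d\pi(x)=\lim_nP_u(|T|\le\ell)\in\left[1-\frac{|u|^2+d}{\ell^2},\,1\right].
\]
Letting $\ell\to\infty$ shows that $\pi$ has the moment generating function of $\normal(0,I)$. Uniform integrability follows because $\limsup_n\E_0|T|^2\le d$.
\end{proof}

It remains to control distant parameters, and this is where the dimension matters. As is usual \cite{IH81}, we divide them into shells. For $r\ge1$ let $Z(r)$ be the integral of $L$ over $\{u\in\mathcal U:r\le|u|<2r\}$. Define
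\[
\gamma=d-2-\frac4d,\qquad\zeta=\frac1{2d+6}.
\]
Note that $\gamma<0$ for $d\le3$ and $\gamma>0$ for $d\ge4$.

\begin{lemma}\label{lem:shell}
$\E_0Z(r)^\zeta\le Cr^{\gamma\zeta}$, uniformly over $r\ge1$ and large $n$.
\end{lemma}

\begin{proof}
We may assume that the shell is non-empty. It suffices to prove that
\begin{equation}\label{eq:tail}
P_0\left(Z(r)>z^{d+3}r^\gamma\right)\le C/z\qquad(z\ge1).
\end{equation}
Put $\rho=zr^{1-2/d}$. If $\rho>r/(6c)$, then $r^{d-\gamma}\le Cz^{d+2}$, and \eqref{eq:tail} follows from $\E_0Z(r)\le Cr^d$ and Markov's inequality. So assume $\rho\le r/(6c)$.

Let $F(v)=\Lambda(0,v)$ and consider the random set
\[
\mathcal W=\left\{v\in\mathcal U:\ r/2\le|v|\le3r,\ F(v)<r^2/(8c)\right\}.
\]
By \eqref{eq:global} and Chebyshev's inequality, each $v$ belongs to $\mathcal W$ with $P_0$-probability at most $C/r^2$. So $\E_0\vol\mathcal W\le Cr^{d-2}$. For $u$ in the shell let $\mathcal U_u=\{v\in\mathcal U:|v-u|\le\rho\}$. Convexity and bounded eccentricity give $\vol\mathcal U_u\ge c_1\rho^d$ for a constant $c_1>0$. The event $A=\{\vol\mathcal W\le c_1\rho^d/2\}$ satisfies
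\[
P_0(A^c)\le Cr^{d-2}\rho^{-d}=Cz^{-d}.
\]

Suppose that $A$ occurs and $F(u)\le r^2/(16c)$. Then $\Lambda(u,v)=F(v)-F(u)\ge r^2/(16c)$ for at least half of the $v\in\mathcal U_u$. Under $P_u$, the mean and variance of $\Lambda(u,v)$ are at most $c\rho^2\le r^2/(32c)$. So for each $v\in\mathcal U_u$ this inequality has $P_u$-probability at most $C\rho^2/r^4$. Applying Markov's inequality to the fraction of such $v$,
\[
\E_0[L(u);A]\le e^{-r^2/(16c)}+P_u\left(A,\ F(u)\le r^2/(16c)\right)\le Cz^2r^{-2-4/d}.
\]
Integrating over the shell gives $\E_0[Z(r);A]\le Cz^2r^\gamma$. Markov's inequality and the bound on $P_0(A^c)$ now yield \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Let $w_n(u)$ be $w(\theta)/w(\origin)$ in local coordinates. It is bounded and tends to $1$ uniformly on bounded sets. Define
\[
Z_n=\int_{\mathcal U}L(u)w_n(u)\,du,\qquad Z_n^*=\int_{\R^d}L^*(u)\,du=(2\pi)^{d/2}e^{|T|^2/2}.
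\]
A change of variables gives
\begin{equation}\label{eq:red}
\ln\frac{p^n_{\origin}}{m^n}=B_n(\origin)+\frac d2\ln2\pi-\ln Z_n,\qquad\Delta_n=\ln\frac{Z_n^*}{Z_n}.
\end{equation}
For each fixed $\rho$, Lemma \ref{lem:LAN} and dominated convergence show that $\int_{|u|<\rho}|Lw_n-L^*|\,du\to0$ in probability. Since $T$ is tight, $\int_{|u|\ge\rho}L^*\,du\to0$ in probability as $\rho\to\infty$, uniformly in $n$. As $Z_n^*\ge1$, it follows that $(\Delta_n)_+\to0$ in probability.

By Jensen's inequality, $-\ln Z_n$ is at most a constant plus the average of $\Lambda(0,u)$ over the unit ball. So $(\ln Z_n)_-$ is bounded in $L^2$ by \eqref{eq:global}. Since $|T|^2$ is uniformly integrable, so is $(\Delta_n)_+$. Together with $\E_0|T|^2\to d$, this proves (i).

Since $x\mapsto x^\zeta$ is subadditive, Lemma \ref{lem:shell} gives
\[
\E_0\left(\int_{u\in\mathcal U,\ |u|\ge2^j}L(u)\,du\right)^\zeta\le C\sum_{i\ge j,\ 2^i\le C\sqrt n}2^{i\gamma\zeta}.
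\]
The integral of $L$ over the unit ball has bounded mean. If $d\le3$, the right-hand side tends to zero as $j\to\infty$, uniformly in $n$. Hence $\Delta_n\to0$ in probability. In this case $\E_0Z_n^\zeta$ is also bounded, so $(\ln Z_n)_+$ is bounded in $L^2$ and $\Delta_n$ is uniformly integrable. This proves (ii).

If $d\ge4$, then $\E_0Z_n^\zeta\le Cn^{\gamma\zeta/2}$, and Jensen's inequality gives $\E_0\ln Z_n\le\frac\gamma2\ln n+C$. By \eqref{eq:red}, $D_n(\origin)\ge\frac{d-\gamma}2\ln n-C$, which is (iii).
\end{proof}

\section{Exceptional Parameters}\label{sec:exc}

We now prove Theorem \ref{thm:exc}. The first symbol names a location in $\Theta$, and parameters close to that location imitate the source $P_0$. The imitating region is too small to affect two moments of the log-likelihood ratio, but it is large enough to dominate the mixture.

Let $d\ge4$, let $\Theta$ be the open unit ball, and take $\Omega=\R^d$. Let $\psi$ be a smooth probability density supported in $\{|\xi|\le1/2\}$. The first symbol $\omega_1=\xi$ has density
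\[
q_\theta(\xi)=\frac{|\xi-\theta|^2\psi(\xi)}{z(\theta)},
\]
where the normaliser $z$ is a positive quadratic polynomial. Choose a smooth $\chi:\R^d\to[0,1]$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For $t\ge2$ put
\[
\rho_t=\tfrac14(t\ln t)^{-1/d},\qquad\chi_t(x)=\chi(x/\rho_t),\qquad\mu_t(\theta)=(1-\chi_t(\xi-\theta))\,\theta .
\]
Given $\xi$, the later symbols are independent with $\omega_t\sim\normal(\mu_t(\theta),I)$.

\subsubsect{The redundancy}
If $|\theta-\xi|<\rho_n$, then $\theta\in\Theta$ and $\mu_t(\theta)=0=\mu_t(0)$ for $2\le t\le n$. Also $q_\theta(\xi)/q_0(\xi)\ge|\xi-\theta|^2/C$. Therefore, almost surely,
\[
\frac{m^n}{p_0^n}\ge\frac1C\int_{|\theta-\xi|<\rho_n}|\xi-\theta|^2\,d\theta\ge\frac{\rho_n^{d+2}}C .
\]
This gives $D_n(0)\le(1+2/d)\ln(n\ln n)+O(1)$.

\subsubsect{The conditions}
Define the following functions of $(\theta,\eta,\xi)$:
\[
\delta_1=\ln\frac{q_\theta(\xi)}{q_\eta(\xi)},\qquad
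\delta_t=\tfrac12|\mu_t(\theta)-\mu_t(\eta)|^2-\tfrac12|\theta-\eta|^2\quad(t\ge2).
\]
Conditioning on $\xi$ gives
\begin{align*}
K_n&=\frac{n-1}2|\theta-\eta|^2+\sum_{t=1}^n\E_\theta\delta_t,\\
V_n&=(n-1)|\theta-\eta|^2+2\sum_{t=2}^n\E_\theta\delta_t+\sum_{s,t=1}^n\E_\theta[\delta_s\delta_t]-\Big(\sum_{t=1}^n\E_\theta\delta_t\Big)^2 .
\end{align*}
Let $\Vert g\Vert_*$ be the supremum over $\Theta^2$ of the absolute values of $g$ and of its $\eta$-derivatives of order at most two. We have $\sum_{t\le n}\rho_t^d=O(\ln\ln n)$, $t\rho_t^d\to0$ and $\rho_t\to0$. So Lemma \ref{lem:C2} in the Appendix shows that
\[
\left\Vert\tfrac1nK_n-\tfrac12|\theta-\eta|^2\right\Vert_*\to0,\qquad\left\Vert\tfrac1nV_n-|\theta-\eta|^2\right\Vert_*\to0 .
\]
By the same lemma, the Hessians are continuous in $(\theta,\eta)$ for each $n$. Hence (b), (c), (e), (f) and (g) hold at every point, and $\bi_n\to I$. Both $K_n(\theta,\cdot)$ and $V_n(\theta,\cdot)$ attain their minimum value $0$ at $\theta$. This gives (d), and then (h) by Taylor's theorem. Condition (a) holds because the prior is uniform. \hfill\qedsymbol

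\section{Conclusion}\label{sec:conc}

The hypotheses of \eqref{eq:LH} allow bounded redundancy. With bounded mean Fisher information, a bound $\kappa$ on the relative variance forces the coefficient of $\ln n$ to be at least $d/(2+(d+2)\kappa)$ almost everywhere. Under the uniform hypotheses of Theorem \ref{thm:point}, the bound \eqref{eq:LH} can always be lowered by $d/2$. At a given parameter this is the whole improvement when $d\le3$, while for $d\ge4$ the least possible coefficient is $1+2/d$.

We have not found the exact optimal coefficient in Theorem \ref{thm:main} when $2d/(2+(d+2)\kappa)$ is not an integer, and have only located it to within $0.051$. Our examples use continuous alphabets, and we have not treated unbounded mean Fisher information. The latter would seem to require an anisotropic version of Lemma \ref{lem:key}.

\appendix
\section{Technical Results}

The first lemma is standard.

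\begin{lemma}\label{lem:means}
If $0<a\le X\le b$, then $\E X-1/\E X^{-1}\le(\sqrt b-\sqrt a)^2$.
\end{lemma}

\begin{proof}
Since $(X-a)(b-X)\ge0$, we have $X\le a+b-ab/X$. Take expectations and use $abx+1/x\ge2\sqrt{ab}$ with $x=\E X^{-1}$.
\end{proof}

\begin{lemma}\label{lem:C2}
In the setting of Section \ref{sec:exc}, for $2\le s\le t$,
\[
\Vert\E_\theta\delta_t\Vert_*+\Vert\E_\theta[\delta_s\delta_t]\Vert_*\le C\rho_t^d,\qquad
\Vert\E_\theta[\delta_1\delta_t]\Vert_*\le C\rho_t,\qquad
\Vert\E_\theta\delta_1\Vert_*+\Vert\E_\theta\delta_1^2\Vert_*\le C,
\]
with $C$ independent of $s$ and $t$. The $\eta$-derivatives of these functions up to order two are continuous in $(\theta,\eta)$.
\end{lemma}

\begin{proof}
For $t\ge2$, $\delta_t$ is a fixed polynomial in $\theta$, $\eta$, $\chi_t(\xi-\theta)$ and $\chi_t(\xi-\eta)$ that vanishes when the last two are zero. Also $\delta_1=2\ln|\xi-\theta|-2\ln|\xi-\eta|+\ln(z(\eta)/z(\theta))$. So each expectation is a sum of boundedly many terms
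\[
\pi(\theta,\eta)\int\tilde f_\theta(\xi)\,g(\xi-\eta)\,d\xi,\qquad\tilde f_\theta(\xi)=f(\xi-\theta)\,|\xi-\theta|^2\psi(\xi).
\]
Here $\pi$ comes from a fixed finite set of smooth functions on $\R^{2d}$. The functions $f$ and $g$ are products of at most four factors among $\chi_s$, $\chi_t$ and $\ln|\cdot|$, and logarithms occur only if $\delta_1$ is involved. If $\delta_t$ with $t\ge2$ is involved, then $f$ or $g$ contains the factor $\chi_t$. The integral is a convolution, so its $\eta$-derivatives may be placed on either factor. Only arguments $|x|\le2$ matter, and a derivative of order $j\le2$ of $\chi_s$ or $\chi_t$ is $O(|x|^{-j})$ uniformly in $s$ and $t$.

Suppose first that $\delta_1$ is not involved. If $f$ contains $\chi_t$, then $\int|\tilde f_\theta|\le C\rho_t^{d+2}$, while $g$ and its first two derivatives are at most $C\rho_t^{-2}$ because $\rho_t\le\rho_s$. Otherwise $g$ contains $\chi_t$, so $\int|g|\le C\rho_t^d$. In that case $\tilde f_\theta$ and its first two derivatives are bounded, thanks to the factor $|\xi-\theta|^2$. Either way the term has norm at most $C\rho_t^d$.

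Now suppose that $\delta_1$ is involved. Then $\tilde f_\theta$ is uniformly bounded, compactly supported and continuous in $(\theta,\xi)$. The function $g$ and its first two derivatives are $O(|x|^{-3})$. Since $d\ge4$ they are locally integrable, and the classical derivatives are also weak derivatives. This gives the last bound. If $\delta_t$ with $t\ge2$ is involved as well, then the integrand is supported in a ball of radius $2\rho_t$. The integral of $|\xi-\eta|^{-3}$ over any such ball is at most $C\rho_t^{d-3}\le C\rho_t$.

In every case, continuity follows from dominated convergence after the substitution $x=\xi-\eta$.
\end{proof}

\end{document}
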